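# Comparing the Upper and Lower Triangular Preconditioners for the Gauss-Seidel Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A=I-L-U$ be a nonsingular M-matrix. We prove that the Gauss-Seidel method converges asymptotically at least as fast for $(I+U)A$ as for $A(I+L)$. Hence the left preconditioner $I+U$ is at least as good as $I+L$ whenever $A$ is Toeplitz or, more generally, persymmetric. For symmetric persymmetric M-matrices the ratio of the two asymptotic rates lies between 1 and 3, and both bounds are best possible. For tridiagonal M-matrices the ratio is exactly 2. For all symmetric M-matrices we also show that the two preconditioners multiply $1/(1-\rho)$ by at most $37/64$ and $9/10$, up to additive constants less than one.

**Key–Words:** Gauss-Seidel method, Triangular preconditioner, M-matrix, Toeplitz matrix, Comparison theorem

## 1 Introduction

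We consider the linear system

$$Ax=b,\qquad A=I-L-U\in\mathbb R^{n\times n}, \tag{1}$$

where $L\ge0$ and $U\ge 0$ are strictly lower and strictly upper triangular. Put $B=L+U=(b_{ij})$. For a matrix $C$, let $C_\le$ be its lower triangular part, including the diagonal, and let $C_>=C-C_\le$. If $C$ has positive diagonal, the spectral radius of its Gauss-Seidel matrix is

$$r(C)=\rho(-C_\le^{-1}C_>).$$

Milaszewicz [2], Gunawardena et al. [3] and Kohno et al. [4] reduced $r(A)$ by multiplying (1) by a matrix built from one column or one diagonal of $A$. Preconditioners built from a whole triangle go back to Usui et al. [5]; see also [6]. Liu [1, Section 5] tested

$$H_1=I+U,\qquad H_2=I+L$$

on a Toeplitz matrix, and reported about $0.51$ and $0.70$ times the unpreconditioned iteration count. This suggests two questions. Is the upper triangle really the better one, and by how much? Does either triangle guarantee a fixed gain?

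We write

$$\rho_0=r(A),\qquad \rho_j=r(H_jA),\qquad \rho_j'=r(AH_j)\quad(j=1,2).$$

The inequalities $\rho_1,\rho_2\le\rho_0$ for M-matrices are known, and are contained in the general theories of Salkuyeh et al. [7] and Song [8]. Comparisons of two preconditioners usually rest on an entrywise inequality between them or between their splittings. Here $H_1-I$ and $H_2-I$ have disjoint supports, and $\rho_1\le\rho_2$ is false in general (Example 10). To our knowledge, neither question has been answered.

The comparison becomes true when $H_2$ is moved to the other side. For nonsingular M-matrices we prove:

* $\rho_1\le\rho_2'$ always, and hence $\rho_1\le\rho_2$ if $A$ is persymmetric.
* $\rho_2^3\le\rho_1\le\rho_2$ if $A$ is symmetric and persymmetric. The attainable pairs are dense in this region.
* $\rho_1=\rho_2^2$ if $A$ is tridiagonal.
* If $A$ is symmetric, both preconditioners gain a factor independent of $n$ and $A$ as $\rho_0\to1$.

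The closest work in method is that of Gemignani and Poloni [9]. They compare forward and backward sweeps for unpreconditioned Hessenberg M-matrices, and one of their proofs counts the upward and downward steps of walks. We use the same kind of counting, after cutting the walks at their local minima.

Section 2 contains the preliminary results. Section 3 proves the comparison theorem, and Section 4 determines how far apart the two rates can be. Section 5 treats the guaranteed gain.

## 2 Preliminaries

Throughout, $A$ has the form (1), $\mathbf 1=(1,\dots,1)^T$, and inequalities between matrices are entrywise. Direct multiplication gives

$$H_1A=I-L-U^2-UL,\qquad AH_2=I-U-L^2-UL. \tag{2}$$

**Definition 1** *The matrix $A$ is a nonsingular M-matrix if $\rho(B)<1$. It is admissible if $(UL)_{ii}<1$ for all $i$, that is, if the matrices (2) have positive diagonal.*

A nonsingular M-matrix is admissible, since $(UL)_{ii}\le(B^2)_{ii}\le\rho(B)^2$.

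**Definition 2** *Let $J$ be the permutation matrix that reverses the order of the indices, and put $C^\#=JC^TJ$. The matrix $C$ is persymmetric if $C^\#=C$.*

Toeplitz matrices are persymmetric. So is the five-point Laplacian on a rectangle in the natural ordering.

**Lemma 3** ([10]) *Let $C$ be a Z-matrix with positive diagonal. Then $C_\le^{-1}\ge0$, and the following are equivalent: $C$ is a nonsingular M-matrix; $Cx>0$ for some $x>0$; all leading principal minors of $C$ are positive; $r(C)<1$.*

**Lemma 4** ([11, 12]) *If $X,Y\ge0$ and $0<p<1$, then the matrix $(x_{ij}^p\,y_{ij}^{1-p})$ has spectral radius at most $\rho(X)^p\rho(Y)^{1-p}$.*

**Lemma 5** *We have $r(C^\#)=r(C)$. Consequently $\rho_j(A^\#)=\rho_j'(A)$ for $j=1,2$.*

**Proof:** The map $\#$ reverses products, preserves eigenvalues, and commutes with taking triangular parts. So the Gauss-Seidel matrix of $C^\#$ is $(-C_>C_\le^{-1})^\#$. Finally, $(I+U^\#)A^\#=(AH_1)^\#$, and likewise for $L$. □

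**Definition 6** *A hill $h$ from $i_0$ to $i_{k+l}$ is a sequence*

$$i_0<i_1<\dots<i_k>i_{k+1}>\dots>i_{k+l},\qquad k,l\ge1,$$

*whose weight $w(h)=\prod_t b_{i_ti_{t+1}}$ is positive. Put $\varepsilon=1$ if $i_{k+1}>i_{k-1}$, and $\varepsilon=0$ otherwise. The three costs of $h$ are*

$$c_0=k,\qquad 
c_1=\begin{cases}k/2,&k\text{ even},\\ (k-1)/2+\varepsilon,&k\text{ odd},\end{cases}\qquad
c_2=\begin{cases}k,&l\text{ even},\\ k-1+\varepsilon,&l\text{ odd}.\end{cases}$$

*For $\theta\ge0$, the $(p,q)$ entry of $V_j(\theta)$ is the sum of $w(h)\theta^{c_j(h)}$ over the finitely many hills from $p$ to $q$.*

**Lemma 7** *Let $A$ be admissible. Put $C_0=A$, $C_1=H_1A$, $C_2=AH_2$ and $F_j(\theta)=(C_j)_\le+\theta(C_j)_>$. Then $\det F_j(\theta)=\det(I-V_j(\theta))$, and for $\theta\ge0$*

$$\theta\, r(C_j)<1\iff\rho(V_j(\theta))<1. \tag{3}$$

**Proof:** Let $K=(UL)_\le+\theta(UL)_>$. By (2),

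$$\begin{aligned}
F_0&=(I-\theta U)(I-L)-\theta UL,\\
F_1&=(I-\theta U^2)(I-L)-(\theta U^2L+K),\\
F_2&=(I-\theta U)(I-L^2)-(\theta UL^2+K).
\end{aligned}$$

Each line has the form $XY-Z$ with $X,Y$ unit triangular. We claim that $X^{-1}ZY^{-1}=V_j$. For $j=1$ this product is

$$\sum_{a,b\ge0}(\theta U^2)^a(\theta U^2L+K)L^b .$$

The term $\theta U^2L$ lists the hills with $k=2a+2$, with the factor $\theta^{a+1}$. The term $K$ lists those with $k=2a+1$, with the factor $\theta^{a+\varepsilon}$. For $j=2$ the product is

$$\sum_{a,b\ge0}(\theta U)^a(\theta UL^2+K)L^{2b}.$$

Here $k=a+1$, and the two terms list the hills with $l$ even and $l$ odd, with the factors $\theta^k$ and $\theta^{k-1+\varepsilon}$. The case $j=0$ is immediate. This proves the determinant identity.

The Gauss-Seidel matrix $T_j$ of $C_j$ is nonnegative, and $F_j(t)=(C_j)_\le(I-tT_j)$. By the Perron-Frobenius theorem, $\theta r(C_j)<1$ holds exactly when $\det F_j$ has no zero in $[0,\theta]$.

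The function $\rho(V_j(t))$ is continuous and nondecreasing. It is less than 1 at $t=0$, because $V_j(0)$ is lower triangular with diagonal entries $0$ or $(UL)_{ii}$. Hence $\det(I-V_j(t))$ has no zero in $[0,\theta]$ exactly when $\rho(V_j(\theta))<1$. □

## 3 Comparison theorem for Z-matrices

**Theorem 8** *Let $A$ be admissible.*

*(a) If $A$ is a nonsingular M-matrix, then $\rho_1\le\rho_2'\le\rho_0<1$ and $\rho_1'\le\rho_2\le\rho_0$.*

*(b) Otherwise $\rho_1\ge\rho_2'\ge\rho_0\ge1$.*

*(c) Let $A$ be an irreducible nonsingular M-matrix. Then $\rho_1<\rho_2'$ if $U^3\ne0$, and also if $U^2\neq0$ and the zero pattern of $A$ is symmetric.*

*(d) If $U^2=L^2=0$, then $\rho_1=\rho_2'$.*

**Proof:** Every hill satisfies

$$c_1\le\lfloor k/2\rfloor+\varepsilon\le k-1+\varepsilon\le c_2\le c_0. \tag{4}$$

Thus $V_1\le V_2\le V_0$ for $\theta\ge1$, and $V_1\ge V_2\ge V_0$ for $\theta\le1$. The three matrices coincide at $\theta=1$. By (3) and Lemma 3, the numbers $\rho_1,\rho_2',\rho_0$ are all less than 1 in case (a), and all at least 1 in case (b).

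In case (a), suppose $\rho_1>\rho_2'$ and take $\theta=1/\rho_1>1$. Then (3) gives $\rho(V_2(\theta))<1\le\rho(V_1(\theta))$, a contradiction. The same argument gives $\rho_2'\le\rho_0$, and with $\theta\le1$ it gives (b). The second chain in (a) is the first chain applied to $A^\#$. In case (d) every hill has $k=l=1$, so $c_1=c_2$.

To prove (c), let $\mathcal I$ be the set of indices $p$ such that row $p$ of $U$ and column $p$ of $L$ are both nonzero. Every other index gives a zero row or a zero column of $V_j$. Hence $\rho(V_j)=\rho(V_j[\mathcal I])$, where $V_j[\mathcal I]$ is the principal submatrix.

For $p,q\in\mathcal I$, irreducibility gives a walk from $p$ to $q$ that starts upward and ends downward. Cutting it at its local minima shows that $V_j(\theta)[\mathcal I]$ is irreducible for $\theta>0$.

Next we find a hill with both ends in $\mathcal I$ and $c_1<c_2$. If $U^3\ne0$, take an ascending path of at least three steps that cannot be extended at either end. Follow it by a descending path that cannot be continued. By irreducibility this is a hill with ends in $\mathcal I$, and the second inequality in (4) is strict because $k\ge3$. Under the other hypothesis, take a hill $p<q<s>q>p$, for which $c_1=1$ and $c_2=2$.

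This hill lies on a cycle of $V_2[\mathcal I]$, so $\rho(V_2(\theta))$ is unbounded and $\rho_2'>0$. At $\theta=1/\rho_2'>1$ we have $\rho(V_2(\theta))=1$. Strict monotonicity of the Perron root gives $\rho(V_1(\theta))<1$, that is, $\rho_1<\rho_2'$. □

Together with Lemma 5, this gives the following.

**Corollary 9** *If $A$ is a persymmetric nonsingular M-matrix, in particular a Toeplitz one, then $\rho_1\le\rho_2$. The inequality is strict under the hypotheses of Theorem 8(c).*

**Example 10** *Symmetry cannot replace persymmetry in Corollary 9. For $0\le 2a^2<1$, let*

$$Y=\begin{bmatrix}1&0&-a\\0&1&-a\\-a&-a&1\end{bmatrix}.$$

*Then $H_2Y$ is upper triangular, while $\det F_1=(1-a^2)^2-\theta a^4$. By Theorem 8(d), applied to $Y$ and $Y^\#$,*

$$\rho_1'(Y)=\rho_2(Y)=0,\qquad \rho_1(Y)=\rho_2'(Y)=\frac{a^4}{(1-a^2)^2}.$$

*The last number takes every value in $[0,1)$.*

**Remark 11** *The matrices of [1, Example 29] are Toeplitz, so Theorem 8 applies to them. For Tables 3 and 4 of [1], we read the three printed entries as $-2/n$, $-1/(n+1)$ and $-1/(n+2)$. Every row sum of $B$ is then at least $\frac{n-1}{n+2}+\frac{n-5}{3n}$, which exceeds 1 for $n\ge60$. With these values the matrix falls under case (b), and none of the three methods is convergent. The reported counts may be times to overflow; we have not rerun the experiment.*

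The comparison persists when a parameter is introduced.

**Theorem 12** *If $A$ is a nonsingular M-matrix and $0\le\alpha\le1$, then*

$$r\big((I+\alpha U)A\big)\le r\big(A(I+\alpha L)\big).$$

**Proof:** The matrices

$$\begin{aligned}
C&=A(I+\alpha L)=I-U-(1-\alpha)L-\alpha L^2-\alpha UL,\\
\tilde C&=(I+\alpha U)A=I-L-(1-\alpha)U-\alpha U^2-\alpha UL
\end{aligned}$$

are nonsingular M-matrices, by Lemma 3 applied to $C^T$ and $\tilde C$. Take $\theta>1$ with $\theta r(C)<1$, and put $\delta=\theta-1$ and $E=(UL)_>$.

The matrix $C_\le+\theta C_>$ has a nonnegative inverse. So there is $x>0$ with

$$Cx=\mathbf 1+\delta(U+\alpha E)x>0 .$$

Let $y=(I+\alpha L)x>0$. Then $\tilde Cy=(I+\alpha U)Cx\ge\mathbf 1+\delta(U+\alpha U^2+\alpha E)x$. Using $E\le UL$, we obtain

$$\begin{aligned}
(\tilde C_\le+\theta\tilde C_>)y
&=\tilde Cy-\delta\big((1-\alpha)U+\alpha U^2+\alpha E\big)(I+\alpha L)x\\
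&\ge\mathbf 1+\delta\alpha U\big(I-(1-\alpha)L-\alpha UL-\alpha L^2\big)x\\
&=\mathbf 1+\delta\alpha U(C+U)x>0 .
\end{aligned}$$

Multiplying by $\tilde C_\le^{-1}\geq0$ shows that $\theta r(\tilde C)<1$. Now let $\theta$ increase to $1/r(C)$. □

## 4 Sharp bounds for the ratio of the rates

For $0<t<1$ put $\nu(t)=-1/\log t$, and put $\nu(0)=0$. Thus $\nu(\rho)$ is the asymptotic number of sweeps needed to divide the error by $e$.

**Theorem 13** *For every nonsingular M-matrix $A$,*

$$\nu(\rho_1(A))\le\nu(\rho_2'(A))\le2\,\nu(\rho_1(A))+\nu(\rho_1(A^T)).$$

**Proof:** The first inequality is Theorem 8(a). For the second, reverse a hill $h$ of $A$ from $i$ to $j$. The result is a hill $\bar h$ of $A^T$ from $j$ to $i$, with the same weight and with $l$ upward steps. We claim that

$$c_2(h)\le2c_1(h)+c_1(\bar h). \tag{5}$$

If $k$ is even or $\varepsilon=1$, then $2c_1(h)\ge k\ge c_2(h)$. Otherwise $\varepsilon=0$ and $2c_1(h)=k-1$. In that case either $l$ is odd and $c_2(h)=k-1$, or $l$ is even and $c_1(\bar h)=l/2\ge1$. This proves (5).

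Choose $\sigma>\nu(\rho_1(A))$ and $\sigma'>\nu(\rho_1(A^T))$. Put $s=2\sigma+\sigma'$ and $p=2\sigma/s$, and let $\bar V_1$ be the matrix $V_1$ for $A^T$. By (5) and Hölder's inequality,

$$V_2(e^{1/s})_{ij}\le\sum_h\big(w(h)e^{c_1(h)/\sigma}\big)^p\big(w(h)e^{c_1(\bar h)/\sigma'}\big)^{1-p}
\le V_1(e^{1/\sigma})_{ij}^{\,p}\;\bar V_1(e^{1/\sigma'})_{ji}^{\,1-p}.$$

Both matrices on the right have spectral radius less than 1, by (3). Lemma 4 gives $\rho(V_2(e^{1/s}))<1$, and so $\nu(\rho_2'(A))<s$. Let $\sigma$ and $\sigma'$ decrease to their lower limits. □

**Theorem 14** *If $A$ is a symmetric nonsingular M-matrix, then $(\rho_2')^3\le\rho_1\le\rho_2'$. If $A$ is also persymmetric, then*

$$\rho_2^3\le\rho_1\le\rho_2 .$$

*The closure of the set of pairs $(\rho_1,\rho_2)$ attained by symmetric persymmetric nonsingular M-matrices is exactly $\{(y,z):0\le z^3\le y\le z\le1\}$.*

**Proof:** The inequalities follow from Theorem 13 and Lemma 5. For the last assertion, fix $0<z<1$ and $z^3\le y\le z$. Let

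$$X=\begin{bmatrix}1&-a&0&0\\-a&1&0&-b\\0&0&1&-a\\0&-b&-a&1\end{bmatrix},\qquad 0<a<1,\quad s=1-a^2,\quad b=z^{3/2}s.$$

Its leading principal minors are $1,s,s,s^2-b^2$, so it is a nonsingular M-matrix. For $C=H_1X$, $XH_1$ and $XH_2$, the determinant of $C_\le+\theta C_>$ equals, respectively,

$$\begin{gathered}
s^2(1-b^2)-a^2b^2(1+s)\theta,\qquad s(s-b^2)-a^2b^2\theta,\\
s^2(1-b^2)-a^2b^2(s\theta+s\theta^2+a^2\theta^3).
\end{gathered}$$

Divide by $s^2$ and let $a\to1$. The limits are $1-z^3\theta$, $1-z^3\theta$ and $1-z^3\theta^3$. Hence

$$\rho_1(X)\to z^3,\qquad\rho_1'(X)\to z^3,\qquad\rho_2'(X)\to z.$$

Moreover $\rho_2(X)\le\rho_1'(X)^{1/3}$, by the first assertion applied to $X^\#$.

Choose $Y$ in Example 10 with $\rho_1(Y)=y$. The matrix $A=X\oplus Y\oplus Y^\#\oplus X^\#$ is symmetric and persymmetric. By Lemma 5,

$$\rho_1(A)\to\max(z^3,y)=y,\qquad\rho_2(A)\to\max(z,y)=z. \qquad\square$$

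**Theorem 15** *If $A$ is a tridiagonal nonsingular M-matrix, then $\rho_1=\rho_2^2$.*

**Proof:** Here $UL$ and $LU$ are diagonal. So the nonzero eigenvalues of the two Gauss-Seidel matrices are the reciprocals of the zeros of

$$f(\theta)=\det(I-L-UL-\theta U^2),\qquad g(\theta)=\det(I-L^2-LU-\theta U).$$

We show that $g(\theta)=f(\theta^2)$. By continuity we may assume that all $b_{i,i\pm1}$ are positive. After a diagonal similarity we may then assume $U=L^T$.

For $\theta>0$, the matrix $W=\theta I+L$ is nonsingular and commutes with $L$. Therefore

$$g(\theta)=\det(I-L^2-WU)=\det(I-L^2-UW)=\det(I-L^2-\theta U-UL).$$

Conjugation by $\operatorname{diag}(\theta,\dots,\theta^n)$ turns the last matrix into $I-\theta^2L^2-U-UL$. Its transpose is $I-\theta^2U^2-L-UL$, whose determinant is $f(\theta^2)$. □

**Example 16** *Without symmetry the ratio of the rates is unbounded. Let $n=3q+1$ and $0<a<1$. Let $B$ have the entry $a$ on each arc of the cycle*

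$$1\to n\to n-2\to n-1\to n-3\to\cdots\to4\to2\to3\to1,$$

*and zeros elsewhere. Apart from $1\to n$, the arcs are $3j+1\to3j-1\to3j\to3j-2$ for $1\le j\le q$. Hence $A$ is persymmetric.*

*The cycle splits into $q+1$ hills. Their costs $(c_1,c_2)$ are $(1,1)$ for the first, $(0,0)$ for the last, and $(0,1)$ for the others. Lemma 7 gives $\rho_1=a^n$ and $\rho_2=a^{n/q}$, so $\rho_1=\rho_2^{\,q}$.*

## 5 Guaranteed gain for symmetric M-matrices

In general the preconditioners need not gain anything. If $B$ is the cycle $1\to3\to2\to1$ with weights $a<1$, then $\rho_0=\rho_1=\rho_2=a^3$. We now show that symmetry forces a gain. Put

$$N_1=U^2+(UL)_>,\qquad N_2=U+(UL)_> .$$

**Lemma 17** *Let $A$ be symmetric, and let $v>0$ satisfy $v^Tv=1$ and $Av\ge0$. Put $x=H_2^{-1}v$ and $s=v^TBv$. Then*

$$x^TN_1v\le\tfrac{37}{128}-\tfrac9{32}(1-s),\qquad v^TN_2x\le\tfrac9{20}-\tfrac{43}{100}(1-s).$$

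**Proof:** Define

$$p_{ji}=\frac{b_{ji}v_i}{v_j},\quad d_j=\sum_{i<j}p_{ji},\quad u_j=\sum_{i>j}p_{ji},\quad \xi_j=\frac{x_j}{v_j},\quad m_j=1-\xi_j .$$

Since $Av\ge0$, we have $d_j+u_j\le1$. Since $x+Lx=v$, we have $m_j=\sum_{i<j}p_{ji}\xi_i$. Induction on $j$ gives $0\le m_j\le d_j$ and $0\le\xi_j\le1$.

Write $\langle f\rangle=\sum_jv_j^2f_j$. Symmetry gives $v^TLv=v^TUv$ and $v^TLx=x^TUv$, that is,

$$\langle d\rangle=\langle u\rangle=s/2,\qquad\langle m\rangle=\langle(1-m)u\rangle. \tag{6}$$

For each $j$ we also have

$$\sum_{l\le i<j}p_{ji}p_{jl}\,\xi_i\xi_l\ge m_j^2/2 . \tag{7}$$

By (7) and $\xi_l\le1$,

$$x^TN_1v=\sum_jv_j^2\sum_{i<j}\xi_ip_{ji}\sum_{l>i}p_{jl}\le\big\langle m(d+u)-m^2/2\big\rangle .$$

In view of (6), the first assertion follows once we show that

$$\phi=m(d+u)-\tfrac12m^2+\tfrac38\big((1-m)u-m\big)-\tfrac3{32}(u-d)+\tfrac9{32}(1-d-u)$$

is at most $37/128$ whenever $0\le m\le d\le 1$ and $0\le u\le1-d$. The coefficient of $u$ in $\phi$ is $5m/8\ge0$, so we may take $u=1-d$. Then $\phi$ is affine in $d\in[m,1]$. Its values at $d=m$ and $d=1$ are

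$$\tfrac{37}{128}-\tfrac18\big(m-\tfrac14\big)^2\qquad\text{and}\qquad\tfrac{37}{128}-\tfrac12\big(m-\tfrac58\big)^2 .$$

For the second assertion, $Uv=Ux+ULx$ and (7) give

$$v^TN_2x=v^TUv-v^T(UL)_\le x=\frac s2-\sum_jv_j^2\sum_{l\le i<j}p_{ji}p_{jl}\xi_l\le\frac s2-\frac{\langle m^2\rangle}2 .$$

Furthermore,

$$\tfrac12m^2\ge\tfrac15m(1+u)-\tfrac1{50}(1+u)^2\ge\tfrac15m(1+u)-\tfrac1{50}(1+3u).$$

By (6), $\langle m(1+u)\rangle=s/2$. Hence $\langle m^2\rangle/2\ge\frac{7}{100}s-\frac1{50}$, and the assertion follows. □

**Theorem 18** *For every symmetric nonsingular M-matrix $A$,*

$$\frac1{1-\rho_1}\le\frac{37}{64}\cdot\frac1{1-\rho_0}+\frac35,\qquad
\frac1{1-\rho_2}\le\frac9{10}\cdot\frac1{1-\rho_0}+\frac25 .$$

**Proof:** For $n\le2$ we have $\rho_1=\rho_2=0$, and the bounds hold. So let $n\ge3$. By continuity we may assume $b_{ij}>0$ for all $i\ne j$.

The hill $1<2<3>1$ has positive costs, so $r(C_j)>0$ for $j=0,1,2$. The matrices $I-F_j(\theta)$ are nonnegative and irreducible for $\theta>0$. A nonnegative Perron vector of $T_j$ is a fixed vector of $I-F_j(1/r(C_j))$, and is therefore positive.

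Let $\mu=\rho(B)$. We recall Kahan's bound $\rho_0\ge\mu^2$ [13]. It follows from Lemma 4 with $p=1/2$, applied to $L+U/\rho_0$ and its transpose, both of which have spectral radius 1. Consequently

$$\frac1{2(1-\mu)}\le\frac1{1-\mu^2}-\frac14\le\frac1{1-\rho_0}-\frac14. \tag{8}$$

*The upper preconditioner.* Let $v$ be the Perron vector of $T_1$ with $v^Tv=1$, and put $\tau=\rho_1/(1-\rho_1)$. Then

$$\tau H_1Av=N_1v. \tag{9}$$

We first show that $z=Av\ge0$. The corresponding fact for the superdiagonal preconditioner is due to Li [14]. We prove $0\le\tau z_i\le(Uv)_i$ by downward induction on $i$. Row $i$ of (9) reads

$$\tau z_i=\sum_{j>i}b_{ij}\Big(\sum_{l>i}b_{jl}v_l-\tau z_j\Big),$$

so $z_n=0$. For $j>i$, the induction hypothesis $\tau z_j\le(Uv)_j$ shows that the bracket is nonnegative. The hypothesis $z_j\ge0$ shows that it is at most $(Bv)_j\le v_j$. This completes the induction.

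Now multiply (9) by $x^T=v^TH_1^{-1}$, and put $s=v^TBv\le\mu$. Lemma 17 gives $(\tau+\frac9{32})(1-s)\le\frac{37}{128}$. By (8),

$$\frac1{1-\rho_1}=1+\tau\le\frac{37}{128(1-\mu)}+\frac{23}{32}\le\frac{37}{64}\cdot\frac1{1-\rho_0}+\frac{147}{256}.$$

*The lower preconditioner.* By Lemma 5 it suffices to bound $\rho_2'$. Let $x$ be the Perron vector of $T_2$, scaled so that $v=H_2x$ has $v^Tv=1$. With $\tau=\rho_2'/(1-\rho_2')$ we have

$$\tau Av=N_2x\ge0. \tag{10}$$

Multiply by $v^T$. Lemma 17 gives $(\tau+\frac{43}{100})(1-s)\le\frac9{20}$. By (8),

$$\frac1{1-\rho_2'}\le\frac9{20(1-\mu)}+\frac{57}{100}\le\frac9{10}\cdot\frac1{1-\rho_0}+\frac{69}{200}. \qquad\square$$

The next example shows that the leading constants cannot be improved much.

**Example 19** Let $B_0=L_0+U_0$ be irreducible, symmetric and stochastic, with zero diagonal and all entries less than 1. Let $A=I-\mu B_0$ and $\xi=(I+L_0)^{-1}\mathbf 1$, and let $\mu\uparrow1$.

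By continuity and Theorem 8(b), $\tau\to\infty$ in (9) and (10). With the normalization $\mathbf 1^Tv=n$, it follows that $v\to\mathbf 1$. Multiply (9) by $\mathbf 1^TH_1^{-1}$ and (10) by $\mathbf 1^T$, and use $\mathbf 1^TA=(1-\mu)\mathbf 1^T$. The same argument for $A$ itself gives $(1-\mu)/(1-\rho_0)\to1/2$. Therefore

$$\frac{1-\rho_0}{1-\rho_1}\to\frac2n\,\xi^T\big(U_0^2+(U_0L_0)_>\big)\mathbf 1,\qquad
\frac{1-\rho_0}{1-\rho_2'}\to1-\frac2n\,\mathbf 1^T(U_0L_0)_\le\,\xi .$$

First let all off-diagonal entries of $B_0$ equal $\beta=1/(n-1)$. Then $\xi_i=(1-\beta)^{i-1}$, and the first limit is

$$\frac2n\sum_i(1-\beta)^{i-1}\beta^2(n-i)(n-i-1)\longrightarrow2\int_0^1e^{-t}(1-t)^2\,dt=2-\frac4e\qquad(n\to\infty).$$

Next let $B_0$ be the circulant with entries $1/(2q)$ at cyclic distances $1,\dots,q$, so that $\rho_2=\rho_2'$. We have $0\le\xi_j\le1$, and

$$\xi_j=1-\frac1{2q}\sum_{i=1}^q\xi_{j-i}\qquad(q<j\le n-q).$$

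In this range $\xi_j$ approaches $2/3$ geometrically. As $n\to\infty$, the second limit therefore tends to $1-\frac{q+1}{6q}$, which approaches $5/6$ for large $q$.

**Remark 20** *Let $\kappa_1,\kappa_2$ be the infima of the leading constants for which Theorem 18 holds with some additive constant. Then*

$$0.528<2-\tfrac4e\le\kappa_1\le\tfrac{37}{64}<0.579,\qquad \tfrac56\le\kappa_2\le\tfrac9{10}.$$

*So $H_1$ does not always halve the number of sweeps, but its guarantee is strictly better than any possible guarantee for $H_2$. We have not determined $\kappa_1$ and $\kappa_2$ exactly.*

## 6 Conclusions

For every nonsingular M-matrix, left preconditioning by the upper triangle is at least as good as right preconditioning by the lower triangle. For persymmetric M-matrices, including Toeplitz ones, this settles the choice between $H_1$ and $H_2$. If the matrix is also symmetric, the ratio of the rates lies in the sharp range $[1,3]$. For tridiagonal M-matrices it equals 2. For all symmetric M-matrices, both preconditioners give a dimension-free gain as $\rho_0\to1$.

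These results concern spectral radii and do not account for the cost of fill-in. The exact values of $\kappa_1$ and $\kappa_2$ remain open, as does the question whether the exponent 3 can be lowered for symmetric Toeplitz matrices.

## References:

[1] Q. Liu, Some preconditioning techniques for linear systems, *WSEAS Trans. Math.* 7, 2008.

[2] J. P. Milaszewicz, Improving Jacobi and Gauss-Seidel iterations, *Linear Algebra Appl.* 93, 1987, pp. 161–170.

[3] A. D. Gunawardena, S. K. Jain and L. Snyder, Modified iterative methods for consistent linear systems, *Linear Algebra Appl.* 154–156, 1991, pp. 123–143.

[4] T. Kohno, H. Kotakemori, H. Niki and M. Usui, Improving the modified Gauss-Seidel method for Z-matrices, *Linear Algebra Appl.* 267, 1997, pp. 113–123.

[5] M. Usui, H. Niki and T. Kohno, Adaptive Gauss-Seidel method for linear systems, *Int. J. Comput. Math.* 51, 1994, pp. 119–125.

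[6] H. Kotakemori, H. Niki and N. Okamoto, Accelerated iterative method for Z-matrices, *J. Comput. Appl. Math.* 75, 1996, pp. 87–97.

[7] D. K. Salkuyeh, M. Hasani and F. P. A. Beik, On the preconditioned AOR iterative method for Z-matrices, arXiv:1106.5087.

[8] Y. Song, On preconditioned AOR method for solving linear systems, arXiv:2002.00690.

[9] L. Gemignani and F. Poloni, Comparison theorems for splittings of M-matrices in (block) Hessenberg form, arXiv:2106.10492.

[10] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[11] J. F. C. Kingman, A convexity property of positive matrices, *Quart. J. Math.* 12, 1961, pp. 283–284.

[12] L. Elsner, C. R. Johnson and J. A. Dias da Silva, The Perron root of a weighted geometric mean of nonnegative matrices, *Linear Multilinear Algebra* 24, 1988, pp. 1–13.

[13] W. Kahan, *Gauss-Seidel Methods of Solving Large Systems of Linear Equations*, Ph.D. thesis, University of Toronto, 1958.

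[14] W. Li, A note on the preconditioned Gauss-Seidel (GS) method for linear systems, *J. Comput. Appl. Math.* 182, 2005, pp. 81–90.
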